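# The Price of Global Optimality in Locally Differentially Private Nonconvex Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed aggregative optimization, $m$ agents with $n$-dimensional decisions are coupled through an $r$-dimensional aggregate. For nonconvex objectives, the existing private guarantee concerns only the size of the gradient. We ask what privacy costs when a global minimum is required. With smooth losses, $T$ records per agent and a cumulative budget $\epsilon$, we prove that the minimax optimality gap is of order $T^{-1/2}+(\epsilon T)^{-\gamma}$, where
$$\frac1\gamma=\frac{\min\{mn,\,n+r\}}{2}\ \text{ if } n\le r,\qquad \frac1\gamma=r+\frac{n-r}{n+r}\ \text{ if } n>r.$$
The bounds match up to factors independent of $T$ and $\epsilon$, apart from a squared logarithm when $\gamma=1$. The upper bound is attained at every iteration by one algorithm whose budget stays below $\epsilon$ forever. The lower bound allows unlimited interaction and computation. Consequently, with a scalar aggregate, a fixed budget does not affect the convergence rate in any decision dimension. With a vector aggregate, it does as soon as $n\ge3$.

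## I. Introduction

Distributed aggregative optimization [2] is the problem
$$\min_{\boldsymbol x}\ F(\boldsymbol x)=\sum_{i=1}^m f_i(x_i,g(\boldsymbol x)),\qquad g(\boldsymbol x)=\frac1m\sum_{i=1}^m g_i(x_i),\tag{1}$$
where agent $i$ chooses $x_i\in\mathbb R^n$ and contributes $g_i(x_i)\in\mathbb R^r$. Chen and Wang [1] study the case in which both $f_i$ and $g_i$ are learned from private data streams. They require local differential privacy (LDP) with a finite budget over an infinite horizon. Their experiments train neural networks coupled through a scalar aggregate, so $F$ is nonconvex. For such $F$, their guarantee concerns stationarity, which leaves the objective value uncontrolled.

An agent may search its own decision space without spending any privacy. Only coordination is costly, and the agents interact only through the aggregate. It is therefore natural to ask whether a small aggregate makes *global* optimality affordable, and at what rate.

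Without privacy, nonconvex aggregative problems have been treated by feedback methods [3], annealing [4], and convex relaxation [5], [6]. The relaxations assume a convex cost of the aggregate and leave a gap that vanishes only as $m\to\infty$. With a trusted curator, the exponential mechanism finds a global minimum at privacy cost $O(\log(\epsilon T)/(\epsilon T))$ in any fixed dimension [7], [8]. Without one, optimal rates are known for convex learning of a common model [9]. Exponential dependence on the dimension arises when each party holds a single record and does not interact [10], [11]. These results do not settle (1), where each agent holds many records, may interact freely, and controls variables that the others need not see. To our knowledge, no rate for private global minimization of (1) was known.

Our contributions are as follows.

- We determine the minimax exponent for all $m\ge2$, $n$ and $r$ (Theorems 1 and 3). It exceeds $1/(r+1)$ for every $n$. In comparison, publishing perturbed objective functions, in the spirit of [12], gives the exponent $2/(n+r)$, which tends to zero.
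- We show that the optimal value of (1) is determined exactly by one function of $2r$ variables per agent (Lemma 1). We release this function with two layers of noise, the first of which is never transmitted separately.
- We prove a matching lower bound for all interactive algorithms. When $n>r$, the hard instances use the decision coordinates that do not enter the aggregate to make informative records rare.
- For unequal budgets and $n>r$, we show that the slow term is governed by the *second* smallest budget (Corollary 3). The rates in [1] are governed by the smallest.

Several tools are borrowed. Independent rounding with a variance estimate appears in [6]; we charge the variance to the agents, which removes the gap. Our tables use the regularization of Lasry and Lions [13] and resemble Dudley's approximation of convex bodies [14]. The allocation of noise across scales follows He, Vershynin and Zhu [15]. The link between privacy and information cost is due to McGregor et al. [16], and Lemma 4 is a search version of the set-disjointness argument of Bar-Yossef et al. [17]. No theorem of [1] is used.

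Sec. II formulates the problem, and Sec. III presents the algorithm. Sec. IV gives its convergence rate. Sec. V establishes privacy and shows that the rate is optimal. Sec. VI concludes.

*Notations:* We write $Q_k=[0,1]^k$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the supremum over all coordinates and arguments. Unlike in [1], $n$ is the dimension of one agent's decision. The constants $c,C>0$ depend only on $m,n,r,L$ and may change between lines.

## II. Preliminaries and Problem Formulation

### A. Distributed stochastic aggregative optimization

Let $m\ge2$, $L\ge1$ and $x_i\in Q_n$. Let $\mathcal F_k$ be the set of functions $\phi:Q_k\to\mathbb R$ with $|\phi|\le L$, $\|\nabla\phi\|\le L$ and $L$-Lipschitz gradient. Let $\mathcal G$ be the set of maps $Q_n\to Q_r$ whose coordinates lie in $\mathcal F_n$. Both sets are convex, and compact under $\|\cdot\|_\infty$. We identify a data point with the functions it defines.

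**Assumption 1.** At each iteration $t\ge1$, agent $i$ receives a record $(h_i^t,l_i^t)\in\mathcal F_{n+r}\times\mathcal G$ drawn from an unknown distribution $\mathcal P_i$. All records are independent. In (1), $f_i=\mathbb E[h_i^t]$ and $g_i=\mathbb E[l_i^t]$.

This is the per-sample smoothness assumed for the privacy analysis in [1], normalized to cubes. We write $F^*=\min_{Q_{mn}}F$.

The communication graph is connected, so an agent can broadcast by having its message relayed. Our algorithm needs at most $m+1$ consecutive broadcast rounds per update. Even at one hop per iteration, the delay is at most $m^2$ iterations. This affects only constants, and we ignore it.

### B. Local differential privacy

Each message depends on the sender's records, its independent random coins and earlier messages. The *transcript* $\Pi$ consists of all messages, including any public coins. The decision $x_i^T$ may depend on everything agent $i$ knows at iteration $T$, and need not be sent.

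**Definition 1** (Adjacency [1]). Two streams $\mathcal D_i,\mathcal D_i'$ are adjacent if they differ in at most one $h_i^t$ and at most one $l_i^{t'}$.

**Definition 2** (LDP). An algorithm is $\epsilon$-LDP if, for every agent $i$, all adjacent $\mathcal D_i,\mathcal D_i'$, every event $\mathcal O$, and any data and behavior of the other agents,
$$\mathbb P[\Pi\in\mathcal O\mid\mathcal D_i]\le e^\epsilon\,\mathbb P[\Pi\in\mathcal O\mid\mathcal D_i'].$$

When the datasets range over a finite set, the transcript up to iteration $T$ has a density of the form
$$\textstyle\prod_{i=1}^m\varrho_i(\pi,\mathcal D_i)\tag{2}$$
with respect to a fixed measure. The factor $\varrho_i$ collects the conditional densities of agent $i$'s messages. Definition 2 thus constrains only $\varrho_i$, and agrees with the formulation in [1], where received messages are held fixed.

For $0<\epsilon\le1$ and $\epsilon T\ge1$, we study
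$$\mathcal R(T,\epsilon)=\inf_{\epsilon\text{-LDP algorithms}}\ \sup_{\mathcal P_1,\dots,\mathcal P_m}\mathbb E[F(\boldsymbol x^T)-F^*].$$
The exponent in the abstract can be written as
$$\frac1\gamma=\frac D2+1-\frac Dd,\qquad d=\min\{mn,n+r\},\qquad D=\min\{d,2r\}.\tag{3}$$
We have $D=d$ if $n\le r$, and $(d,D)=(n+r,2r)$ if $n>r$.

The *sensitivity* of a statistic is its largest change in $\|\cdot\|_\infty$ when one record is replaced. We use two standard mechanisms, each $\epsilon_0$-private with respect to such a replacement.

*Cube noise* [18]. To a statistic in $\mathbb R^N$ with sensitivity at most $\Delta$, add $Z$ with density proportional to $\exp(-\epsilon_0\|z\|_\infty/\Delta)$. Since $\|Z\|_\infty$ is Gamma distributed with shape $N$,
$$\mathbb E\|Z\|_\infty=N\Delta/\epsilon_0.\tag{4}$$

*Exponential mechanism* [7]. For a loss $\mathcal L$ on a finite set $\mathcal X$ with sensitivity at most $\Delta$, draw $\hat x$ with probability proportional to $\exp(-\epsilon_0\mathcal L(\hat x)/(2\Delta))$. Then
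$$\mathbb E\,\mathcal L(\hat x)\le\min\mathcal L+2\Delta\log|\mathcal X|/\epsilon_0.\tag{5}$$

## III. Locally Differentially Private Global Optimization Algorithm

### A. An exact reduction to $2r$ variables

Set $\kappa=mL/2$, $U=[0,1/m]^r$ and $V=[-1,2]^r\times[0,1-1/m]^r$. For a nonempty compact $X\subseteq Q_n$ and continuous $f:Q_{n+r}\to\mathbb R$, $g:Q_n\to Q_r$, define on $V$
$$\Psi[X;f,g](z,s)=\min_{x\in X,\ y\in Q_r}\Big\{f(x,y)+L\big\|y-s-\tfrac{g(x)}m\big\|+\kappa\big\|\tfrac{g(x)}m-z\big\|^2\Big\}.\tag{6}$$
Here $s$ represents the contribution of the other agents, and $z$ plays the role of a price. If $f\in\mathcal F_{n+r}$, the minimum over $y$ is attained at $y=s+g(x)/m$. The variable $y$ serves only to keep (6) stable when $f$ is noisy.

For continuous functions $\Psi,\Psi_1,\dots,\Psi_m$ on $V$, define
$$\Gamma[\Psi](u,s)=\max_{\|z-u\|\le1}\big\{\Psi(z,s)-\kappa\|z-u\|^2\big\},$$
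$$\mathrm{Val}(\Psi_1,\dots,\Psi_m)=\min_{\boldsymbol u\in U^m}\sum_{i=1}^m\Gamma[\Psi_i]\Big(u_i,\sum_{j\ne i}u_j\Big).$$
Both operations are $1$-Lipschitz in each function under $\|\cdot\|_\infty$.

**Lemma 1.** *Let $(f_i,g_i)\in\mathcal F_{n+r}\times\mathcal G$, let $X_i\subseteq Q_n$ be nonempty and compact, and put $\Psi_i=\Psi[X_i;f_i,g_i]$. Then*
$$\mathrm{Val}(\Psi_1,\dots,\Psi_m)=\min_{X_1\times\dots\times X_m}F.$$

*Proof.* See Appendix A. ∎

### B. Private building blocks

For a batch of $B\ge1/\epsilon$ records, set
$$\alpha=(\epsilon B)^{-\gamma},\qquad J=\Big\lceil\frac{D}{2d}\log_2\frac1\alpha\Big\rceil,\qquad\epsilon_0=\frac{\epsilon}{2(r+4)},\qquad K=4Lr.$$
By (3), these choices give
$$4^{-J}\le\alpha^{D/d},\qquad 2^{Jd}\le C\alpha^{-D/2},\qquad\frac{\alpha^{D/d}\,\alpha^{-D/2}}{\epsilon B}=\alpha.\tag{7}$$

*Coarse release.* Let $I_j$ denote multilinear interpolation on the grid of mesh $2^{-j}$ in $Q_k$, with $I_{-1}=0$. Let $c_j(\phi)$ be the vector of values of $\phi-I_{j-1}\phi$ on that grid. If $\phi$ is a batch mean of functions in $\mathcal F_k$, define
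$$S\phi=\sum_{j=0}^J I_j\big(c_j(\phi)+Z_j\big).$$
Here $Z_j$ is cube noise for sensitivity $8Lk4^{-j}/B$. Its budget is $\epsilon_02^{-(J-j)/2}/4$ if $d\ge3$, and $\epsilon_0/(J+1)$ if $d=2$. These budgets sum to at most $\epsilon_0$. Vector-valued maps are treated coordinatewise.

*Tables* (used when $n>r$). From its batch means $f,g$, an agent forms the surrogates
$$\tilde f=Sf+(f-I_Jf),\qquad\tilde g=\mathrm{clip}_{[0,1]}\big(Sg+(g-I_Jg)\big),\tag{8}$$
which it keeps secret. Fix a $\sqrt\alpha$-net $\mathcal W$ of $[-2,3]^{2r}$ with $|\mathcal W|\le C\alpha^{-r}$. The message $\mathrm{Table}(X)$ consists of the numbers
$$\hat W(w)=\max_{v\in V}\big\{\Psi[X;\tilde f,\tilde g](v)-2\kappa\|v-w\|^2\big\}+Z_w,\qquad w\in\mathcal W,\tag{9}$$
where $Z$ is fresh cube noise for sensitivity $2KLd4^{-J}/B$ and budget $\epsilon_0$. The receivers decode it as
$$\hat\Psi(v)=\min_{w\in\mathcal W}\big\{\hat W(w)+2\kappa\|v-w\|^2\big\}.\tag{10}$$

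### C. The algorithm

**Algorithm 1** (from agent $i$'s perspective). Start with $\boldsymbol x=0$. For each $B\in\{1,2,4,\dots\}$ with $\epsilon B\ge1$, do the following at iteration $2B-1$.

1. Compute the means $f_i^B,g_i^B$ of the records $B,\dots,2B-1$.
2. If $n\le r$:
   - (a) Broadcast $Sg_i^B$. For each $j$, let $\hat g_j$ be an element of $\mathcal G$ nearest to agent $j$'s message in $\|\cdot\|_\infty$. Put $\hat g(\boldsymbol x)=\frac1m\sum_j\hat g_j(x_j)$.
   - (b) If $d=n+r$, broadcast $Sf_i^B$ and put $\hat F_i(\boldsymbol x)=(Sf_i^B)(x_i,\hat g(\boldsymbol x))$. Otherwise, broadcast $\hat F_i=S[\boldsymbol x\mapsto f_i^B(x_i,\hat g(\boldsymbol x))]$, calibrated with $5rL^3$ in place of $L$.
   - (c) Let $\hat{\boldsymbol x}$ minimize $\sum_j\hat F_j$. All agents use the same measurable tie-breaking rules.
3. If $n>r$:
   - (a) Form (8) and broadcast $\mathrm{Table}(Q_n)$. Below, $\hat\Psi_j$ is decoded from agent $j$'s most recent table.
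   - (b) Wait for agents $1,\dots,i-1$ to finish step 3(c). Choose $\hat x_i$ from a minimal $\alpha$-net of $Q_n$ by the exponential mechanism, with sensitivity $2KL/B$ and loss
   $$\mathcal L_i(x)=\mathrm{Val}\big(\hat\Psi_1,\dots,\hat\Psi_{i-1},\Psi[\{x\};f_i^B,g_i^B],\hat\Psi_{i+1},\dots,\hat\Psi_m\big).$$
   - (c) Broadcast $\hat x_i$ and $\mathrm{Table}(\{\hat x_i\})$.
4. Use $\boldsymbol x^t=\hat{\boldsymbol x}$ until the next update.

**Remark 1.** A table computed directly from $f,g$ would have sensitivity of order $1/B$. Its error would be $\alpha+\alpha^{-r}/(\epsilon B)$, which gives the exponent $1/(r+1)$. The surrogates protect the coarse scales first. The fine scales of a smooth record have amplitude $O(4^{-J})$, so the table then needs less noise. Theorem 3 shows that this gain is the largest possible.

**Remark 2.** The local computations are global searches. Our results concern the information the agents must exchange, and we make no claim of efficiency in high dimension.

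## IV. Convergence Accuracy and Rate Analysis

Let $\lambda_T=1$ if $d\ge3$, and $\lambda_T=\log^2(e\epsilon T)$ if $d=2$.

**Theorem 1.** *Under Assumption 1, for every $0<\epsilon\le1$ and every $T\ge1/\epsilon$, Algorithm 1 satisfies*
$$\mathbb E[F(\boldsymbol x^T)-F^*]\le C\big(T^{-1/2}+\lambda_T(\epsilon T)^{-\gamma}\big).$$

*Proof.* See Appendix B. ∎

The algorithm does not need to know $T$. Moreover, every agent knows the whole vector $\boldsymbol x^T$.

**Corollary 1.** *Up to iteration $T$, each agent originates $O(\log(2T))$ broadcasts. They contain at most $C(\epsilon T)^{\gamma D/2}\le C\epsilon T$ real numbers in total.*

*Proof.* By (7), each coarse release and each table has at most $C\alpha^{-D/2}$ entries. Sum over the dyadic values of $B$, and note that $\gamma D/2\le1$. ∎

## V. Privacy Analysis

**Theorem 2.** *Algorithm 1 is $\epsilon$-LDP over the infinite time horizon.*

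*Proof.* Replace one record of agent $i$. Only one batch contains it, and in all other batches the agent applies the same rule to the past messages. We may pretend that all coarse releases are published, and apply adaptive composition [19] within the affected batch.

By Lemma 2(i) in Appendix A, $c_j$ of a batch mean has sensitivity at most $8Lk4^{-j}/B$. Hence each scalar coarse release is $\epsilon_0$-private.

If $n\le r$, there are $r+1$ such releases. In step 2(b), the maps $\hat g_j$ lie in $\mathcal G$ whatever was received. The Jacobian of $\boldsymbol x\mapsto(x_i,\hat g(\boldsymbol x))$ therefore has norm at most $2\sqrt rL$ and is $\sqrt rL$-Lipschitz. By the chain rule, each function $h_i^t(x_i,\hat g(\boldsymbol x))$ satisfies the bounds defining $\mathcal F_{mn}$ with constant $5rL^3$, as the calibration requires.

If $n>r$, condition on the $r+1$ coarse releases. By Lemma 2(i), the surrogates then have sensitivity at most $2Ld4^{-J}/B$. By Lemma 3(i), each table has sensitivity at most $2KLd4^{-J}/B$, and $\mathcal L_i$ has sensitivity at most $2KL/B$. The two tables and the selection thus cost $3\epsilon_0$.

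One replacement costs at most $(r+4)\epsilon_0=\epsilon/2$. Adjacent streams differ in at most two records. ∎

We next show that the price paid in Theorem 1 cannot be avoided.

**Theorem 3.** *For $0<\epsilon\le1$ and $\epsilon T\ge1$,*
$$\mathcal R(T,\epsilon)\ge c\big(T^{-1/2}+(\epsilon T)^{-\gamma}\big).$$
*This holds even if all $g_i$ are public linear maps and only agents 1 and 2 require privacy.*

*Proof.* See Appendix C. ∎

**Corollary 2.** *If $d\ge3$, then $\mathcal R(T,\epsilon)=\Theta\big(T^{-1/2}+(\epsilon T)^{-\gamma}\big)$. For any $d$ and fixed $\epsilon$, the nonprivate rate $T^{-1/2}$ is attainable if and only if $r=1$ or $\min\{mn,n+r\}\le4$.*

*Proof.* Combine Theorems 1–3. If $n\le r$, then $\gamma\ge1/2$ means $d\le4$. If $n>r$, then $r<1/\gamma<r+1$, so $\gamma\ge1/2$ means $r=1$. In the latter case, $d\le4$ also forces $r=1$. ∎

For a scalar aggregate, as in the experiments of [1], we have $\gamma=(n+1)/(2n)>1/2$. For $r=2$ and $n=3$, the best possible rate is $T^{-5/11}$. The obstruction is information-theoretic: under computational notions of privacy, secure computation can simulate a trusted curator [20].

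**Corollary 3.** *Let $n>r$, and let agent $i$ have budget $\epsilon_i$, where $1/T\le\epsilon_1\le\dots\le\epsilon_m\le1$. The minimax gap is at least $c\big(T^{-1/2}+(\epsilon_2T)^{-\gamma}\big)$ and at most*
$$C\Big(T^{-1/2}+(\epsilon_2T)^{-\gamma}+\frac{\log(2\epsilon_1T)}{\epsilon_1T}\Big).$$

*Proof.* See Appendix D. ∎

A single unusually private agent therefore adds only the cost that a trusted curator would incur with the exponential mechanism.

## VI. Conclusions

We determined the minimax exponent for global minimization of smooth nonconvex aggregative problems under LDP. The decision dimension changes $1/\gamma$ by less than one once $n\ge r$, so the aggregate dimension largely decides the price of privacy. We did not optimize the constants, and our bounds on them grow exponentially with the dimensions. Their sharp dependence on $m$, the logarithmic gap at $d=2$, and the rates under approximate privacy are left open.

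## Appendix

### A. Auxiliary lemmas

**Proof of Lemma 1.** Write $b_i=g_i/m$. The identity
$$\|b-z\|^2-\|z-u\|^2=\|b-u\|^2+2\langle b-u,u-z\rangle$$
gives
$$\Gamma[\Psi_i](u,s)=\max_{\|\zeta\|\le1}\min_{x\in X_i}\big\{f_i(x,s+b_i(x))+\kappa\|b_i(x)-u\|^2+2\kappa\langle b_i(x)-u,\zeta\rangle\big\}.$$
The inner minimum is unchanged if $x$ is replaced by a probability measure $\nu$ on $X_i$. The objective is then affine in each of $\nu$ and $\zeta$, and both range over compact convex sets. The minimax theorem yields
$$\Gamma[\Psi_i](u,s)=\min_\nu\big\{\mathbb E_\nu f_i(x,s+b_i(x))+\kappa\,\mathbb E_\nu\|b_i-u\|^2+2\kappa\|\mathbb E_\nu b_i-u\|\big\}.\tag{11}$$
Taking point masses at a minimizer $\boldsymbol x$ of $F$, with $u_i=b_i(x_i)$, shows that $\mathrm{Val}\le\min F$.

Conversely, fix $\boldsymbol u\in U^m$ and put $s_i=\sum_{j\ne i}u_j$. Let $\nu_i$ attain (11) at $(u_i,s_i)$, and draw $x_i\sim\nu_i$ independently. The sum $Y_i=\sum_{j\ne i}b_j(x_j)$ is independent of $x_i$, and
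$$\textstyle\mathbb E\|Y_i-\mathbb EY_i\|^2\le\sum_{j\ne i}\mathbb E\|b_j-u_j\|^2.$$
Expand $f_i(x_i,b_i(x_i)+\cdot)$ around $\mathbb EY_i$. The linear term has mean zero by independence. Then move from $\mathbb EY_i$ to $s_i$ using the Lipschitz bound. This gives
$$\mathbb Ef_i(x_i,b_i(x_i)+Y_i)\le\mathbb Ef_i(x_i,b_i(x_i)+s_i)+\sum_{j\ne i}\Big(\frac L2\,\mathbb E\|b_j-u_j\|^2+L\|\mathbb Eb_j-u_j\|\Big).$$
Summing over $i$ and using $(m-1)L\le2\kappa$, we obtain
$$\mathbb EF(\boldsymbol x)\le\sum_{i=1}^m\Gamma[\Psi_i](u_i,s_i).\tag{12}$$
Hence $\min F\le\mathrm{Val}$. ∎

**Lemma 2.** *Let $\phi\in\mathcal F_k$.*

*(i) For $j\ge-1$, we have $\|\phi-I_j\phi\|_\infty\le Lk4^{-j}$. Moreover, $I_J\phi=\sum_{j=0}^JI_jc_j(\phi)$.*

*(ii) If $k\le d$, then $\mathbb E\|S\phi-I_J\phi\|_\infty\le C\lambda_B\alpha$.*

*(iii) If $\phi^B$ is the mean of $B$ independent elements of $\mathcal F_k$, each with expectation $\phi$, then $\mathbb E\|\phi^B-\phi\|_\infty\le C_{k,L}B^{-1/2}$.*

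*Proof.* (i) The case $j=-1$ follows from $|\phi|\le L$. For $j\ge0$, the value $I_j\phi(x)$ is the mean of $\phi$ at a random corner of the cell containing $x$. That corner has mean $x$ and total variance at most $k4^{-j}/4$, so Taylor's formula gives the bound. Since $I_jI_{j-1}=I_{j-1}$, we have $I_jc_j(\phi)=I_j\phi-I_{j-1}\phi$, and the sum telescopes.

(ii) Interpolation does not increase $\|\cdot\|_\infty$, and level $j$ has $(2^j+1)^k\le C2^{jd}$ entries. For $d\ge3$, (4) gives
$$\sum_{j=0}^J\mathbb E\|Z_j\|_\infty\le\frac C{\epsilon B}\sum_{j=0}^J2^{j(d-2)}2^{(J-j)/2}\le\frac{C\,2^{Jd}4^{-J}}{\epsilon B}\le C\alpha,$$
where the last step is (7). For $d=2$, the sum is at most $C(J+1)^2/(\epsilon B)\le C\lambda_B\alpha$.

(iii) By (i), $\|\phi^B-\phi\|_\infty\le\sum_{j\ge0}\|c_j(\phi^B)-c_j(\phi)\|_\infty$. By the maximal inequality for bounded independent variables, the $j$th term has mean at most
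$$4Lk4^{-j}\sqrt{2\log\big(2(2^j+1)^k\big)/B}.$$
This is summable in $j$. ∎

**Lemma 3.** *Let $X\subseteq Q_n$ be nonempty and compact.*

*(i) For any continuous pairs $(f,g)$ and $(f',g')$ as in (6),*
$$\|\Psi[X;f,g]-\Psi[X;f',g']\|_\infty\le K\max\{\|f-f'\|_\infty,\|g-g'\|_\infty\}.$$

*(ii) If $(f,g)\in\mathcal F_{n+r}\times\mathcal G$, the function decoded from $\mathrm{Table}(X)$ satisfies*
$$\|\hat\Psi-\Psi[X;f,g]\|_\infty\le4\kappa\alpha+K\max\{\|\tilde f-f\|_\infty,\|\tilde g-g\|_\infty\}+\|Z\|_\infty.$$

*Proof.* (i) On $V$ we have $\|g(x)/m-z\|\le2\sqrt r$. The three terms in (6) therefore change by at most $1$, $L\sqrt r/m$ and $2Lr$ times the stated maximum. These factors sum to at most $K$.

(ii) The operations (9) and (10) are $1$-Lipschitz under $\|\cdot\|_\infty$. By (i), it suffices to treat $\tilde f=f$, $\tilde g=g$ and $Z=0$. Write $\Psi=\Psi[X;f,g]$ and fix $v\in V$. Using $v$ itself in the maximum (9) shows that $\hat\Psi(v)\ge\Psi(v)$.

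Let $x$ attain the minimum defining $\Psi(v)$. The function
$$(z,s)\mapsto f(x,s+g(x)/m)+\kappa\|g(x)/m-z\|^2$$
lies above $\Psi$ and equals it at $v$. Its gradient is $2\kappa$-Lipschitz, and the gradient $\zeta$ at $v$ satisfies $\|\zeta\|_\infty\le4\kappa$. Thus, whenever $v+\eta\in V$,
$$\Psi(v+\eta)\le\Psi(v)+\langle\zeta,\eta\rangle+\kappa\|\eta\|^2.$$
Choose $w\in\mathcal W$ within $\sqrt\alpha$ of $v-\zeta/(4\kappa)\in[-2,3]^{2r}$. Then
$$\begin{aligned}\Psi(v+\eta)-2\kappa\|v+\eta-w\|^2+2\kappa\|v-w\|^2&\le\Psi(v)+\langle\zeta-4\kappa(v-w),\eta\rangle-\kappa\|\eta\|^2\\&\le\Psi(v)+4\kappa\sqrt\alpha\,\|\eta\|-\kappa\|\eta\|^2.\end{aligned}$$
Maximizing over $\eta$ gives $\hat\Psi(v)\le\Psi(v)+4\kappa\alpha$. ∎

**Lemma 4.** *For $A^1,A^2\in\{0,1\}^N$, let $P_{A^1,A^2}$ be laws of a variable $\Pi$ with densities of the form $\varrho_1(\pi,A^1)\varrho_2(\pi,A^2)$. Suppose that some law $P_0$ satisfies $\mathrm{KL}(P_{A^1,A^2}\|P_0)\le\Lambda$ for all pairs. Then, for every estimator $\hat\jmath(\Pi)$, there is a pair with $A^1_j=A^2_j=1$ at exactly one index $j$ for which*
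$$P_{A^1,A^2}[\hat\jmath=j]\le2/N+4\sqrt{\Lambda/N}.$$

*Proof.* Draw independent uniform owners $O_j\in\{1,2\}$ and independent fair bits $Y_j$. Set $A_j^{O_j}=Y_j$, and set the other party's $j$th entry to zero. Independence of the bits and the hypothesis on $P_0$ give
$$\textstyle\sum_jI(Y_j;\Pi\mid O)\le I(Y;\Pi\mid O)\le\Lambda.\tag{13}$$

Given the owners of all indices other than $j$, let $P^j_{ab}$ be the law of $\Pi$ when $(A_j^1,A_j^2)$ is set to $(a,b)$ and the other bits are random. The two inputs are conditionally independent, so these laws still have product densities. Hence $P^j_{00}P^j_{11}=P^j_{10}P^j_{01}$ as densities. For the Hellinger distance, defined by $\mathsf h^2(P,P')=1-\int\sqrt{PP'}$, this implies
$$\mathsf h(P^j_{00},P^j_{11})=\mathsf h(P^j_{10},P^j_{01}).$$

A fair bit that selects between $P$ and $P'$ has mutual information at least $\mathsf h^2(P,P')/2$ with the outcome. This follows from $\mathrm{KL}\ge2\mathsf h^2$ and the triangle inequality through $(P+P')/2$. Therefore,
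$$I(Y_j;\Pi\mid O)\ge\tfrac14\,\mathbb E\big[\mathsf h^2(P^j_{00},P^j_{10})+\mathsf h^2(P^j_{00},P^j_{01})\big]\ge\tfrac18\,\mathbb E\,\mathsf h^2(P^j_{00},P^j_{11}).\tag{14}$$

Total variation is at most $\sqrt2\,\mathsf h$. Also, $\mathbb EP^j_{00}[\hat\jmath=j]=\mathbb P[\hat\jmath=j\mid Y_j=0]\le2\,\mathbb P[\hat\jmath=j]$. Averaging over $j$ and using (13), (14) and Jensen's inequality gives
$$\frac1N\sum_j\mathbb EP^j_{11}[\hat\jmath=j]\le\frac2N+4\sqrt{\frac\Lambda N}.$$
Each $P^j_{11}$ is a mixture over pairs whose only common index is $j$. One of these pairs therefore satisfies the claim. ∎

### B. Proof of Theorem 1

The last batch completed by iteration $T$ has size $B>T/4$. If $\epsilon B<1$, then $\epsilon T<4$, and the trivial bound $2mL$ suffices. Otherwise, let $F^B$ be the objective (1) formed from the batch means. Lemma 2(iii) and the Lipschitz bound give $\mathbb E\|F^B-F\|_\infty\le CB^{-1/2}$. It remains to show that, for every fixed batch,
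$$\mathbb EF^B(\hat{\boldsymbol x})-\min F^B\le C\lambda_B\alpha.\tag{15}$$

*(i) The case $n\le r$.* Here $D=d$, so $4^{-J}\le\alpha$. Every released function has at most $d$ variables. By Lemma 2(i)–(ii), each release has expected uniform error at most $C\lambda_B\alpha$. Projection onto $\mathcal G$ at most doubles this error. Hence
$$\textstyle\mathbb E\|\sum_j\hat F_j-F^B\|_\infty\le C\lambda_B\alpha,$$
which implies (15).

*(ii) The case $n>r$.* Let $\mathcal E$ be the sum of the errors $\|\hat\Psi-\Psi[X;f_j^B,g_j^B]\|_\infty$ over all $2m$ tables. Lemma 3(ii) holds for every $X$, including the random singletons. Lemma 2(ii) bounds the expected surrogate errors by $C\alpha$. By (4) and (7), the table noise satisfies
$$\mathbb E\|Z\|_\infty\le C\alpha^{-r}4^{-J}/(\epsilon B)\le C\alpha.$$
Thus $\mathbb E\mathcal E\le C\alpha$.

Define
$$M_i(x)=\min_{x_{i+1},\dots,x_m}F^B(\hat x_1,\dots,\hat x_{i-1},x,x_{i+1},\dots,x_m).$$
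Apply Lemma 1 with singletons for the first $i$ agents and $Q_n$ for the others. It gives $\|\mathcal L_i-M_i\|_\infty\le\mathcal E$. Since $M_i$ is $C$-Lipschitz, (5) yields
$$\mathbb E\big[M_i(\hat x_i)-\min_{Q_n}M_i\big]\le2\,\mathbb E\mathcal E+C\alpha+\frac{C\log(2/\alpha)}{\epsilon B}\le C\alpha.$$
The last step uses $1/(\epsilon B)=\alpha^{1/\gamma}$ and $1/\gamma>1$.

Finally, $\min M_1=\min F^B$, $\min M_{i+1}=M_i(\hat x_i)$ and $M_m(\hat x_m)=F^B(\hat{\boldsymbol x})$. Summing over $i$ proves (15). ∎

### C. Proof of Theorem 3

*Step 1: The statistical term.* Let agent 1 receive $h(x,y)=\sigma x^{(1)}$, where $x^{(1)}$ is the first coordinate and $\sigma\in\{-1,1\}$ has mean $\pm\tau$, with $\tau=1/(4\sqrt T)$. Let all other functions vanish. The two data laws have divergence at most $3\tau^2T$, so their total variation distance is below $1/2$. The two gaps are $\tau x^{(1)}$ and $\tau(1-x^{(1)})$. One of them therefore has mean at least $\tau/4$.

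*Step 2: A variable seen by two agents.* Put $a=\min\{n,r\}$ and $n'=n-a=d-D$. For $i=1,2$, write $x_i=(u_i,w_i)\in Q_a\times Q_{n'}$ and set $g_i(x_i)=(u_i,0)$.

We have $D-2a=\min\{(m-2)n,\,r-a\}$. Select this many coordinates of $(x_3,\dots,x_m)$ and call the resulting vector $v$. Define $g_3,\dots,g_m$ to copy these coordinates into distinct unused positions, so that
$$m\,g(\boldsymbol x)=(u_1+u_2,\,v,\,0).$$
For each $i\in\{1,2\}$, the vector $\omega=(u_1,u_2,v)\in Q_D$ is then a fixed linear function of $(x_i,g(\boldsymbol x))$. Hence any function of $(\omega,w_i)\in\mathbb R^D\times\mathbb R^{n'}$ defines a function of $(x_i,y)$ for agent $i$.

*Step 3: Bumps at two scales.* Let $M$ be a positive integer and put $k=\lfloor M^{n'/D}\rfloor$. Split $Q_D$ into coarse cubes of side $1/M$. In each, split the concentric cube of side $1/(2M)$ into $k^D$ fine cubes. There are $N=(kM)^D$ fine cubes. Let $\omega_j$ be the center of the $j$th, and $\bar\omega_j$ the center of its coarse cube.

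Split $Q_{n'}$ into cubes of side $1/M$. Assign one of their centers $\bar w_j$ to each $j$, so that fine cubes in the same coarse cube receive different centers. This is possible because $k^D\le M^{n'}$.

Fix a smooth $\theta:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Extend it to vectors by taking products, with an empty product equal to $1$. Define
$$\psi_j(\omega,w)=\theta\big(2kM(\omega-\omega_j)\big)\,\theta\big(M(w-\bar w_j)\big),$$
$$\chi_j(\omega,w)=\theta\big(M(\omega-\bar\omega_j)\big)\,\theta\big(M(w-\bar w_j)\big).$$
The functions $\chi_j$ have disjoint supports, $0\le\psi_j\le\chi_j$, and both equal $1$ at $(\omega_j,\bar w_j)$.

*Step 4: The instances.* Put $\delta=c_0(kM)^{-2}$ and $p=k^{-2}$. Given $A^1,A^2\in\{0,1\}^N$, agent $i\in\{1,2\}$ receives the *null loss*
$$\textstyle h^0=-\delta\sum_j\psi_j$$
with probability $1-p$, and the loss $h^0-(\delta/p)\sum_jA^i_j\chi_j$ with probability $p$. The other agents have zero losses, and $l_i^t=g_i$ for all agents.

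Derivatives of order at most two are $O((kM)^2)$ for $\psi_j$ and $O(M^2)$ for $\chi_j$. Since $\delta/p=c_0M^{-2}$ and the supports are disjoint, all losses lie in $\mathcal F_{n+r}$ for a small constant $c_0$.

The population losses are
$$\textstyle f_i=-\delta\sum_j(\psi_j+A_j^i\chi_j),\qquad i=1,2,$$
and at most one index contributes at any point. If $\omega$ is interior to fine cube $j$, all other $\psi_{j'}$ vanish. Hence $f_i\ge-\delta(1+A_j^i)$, with equality at $(\omega_j,\bar w_j)$. If $\omega$ is interior to no fine cube, then $f_i\ge-\delta$.

Consequently, if $j$ is the only common index of $A^1$ and $A^2$, then
$$F^*=-4\delta,\qquad\text{and}\qquad F(\boldsymbol x)\ge-3\delta\ \text{ unless $\omega$ is interior to fine cube }j.\tag{16}$$

*Step 5: The information bound.* Run any $\epsilon$-LDP algorithm for $T$ iterations. Each coordinate of the final $\omega$ belongs to one agent. Let that agent append to the transcript which of the $kM$ open fine intervals contains the coordinate, or that none does. These extra messages need not be private. Together they take at most $(kM+1)^D\le2^DN$ values, and they identify the fine cube $\hat\jmath$ containing $\omega$, if there is one.

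Formula (2) applies to the extended transcript. Averaging over the independent datasets gives the product form required by Lemma 4.

Let $P_0$ be the law of the original transcript when all records are null, extended by an independent uniform value of the extra messages. Fix datasets with $R$ non-null records. Applying Definition 2 $R$ times shows that the extended transcript has density at most $e^{\epsilon R}2^DN$ with respect to $P_0$. Since $\mathbb ER\le2pT$, convexity of the divergence allows us to take
$$\Lambda=2\epsilon pT+\log(2^DN).$$

*Step 6: Choice of parameters.* Put $\rho=kM$. Then $M^{d/D}/2\le\rho\le M^{d/D}$, and $k\ge M^{n'/D}/2\ge\rho^{n'/d}/2$. By (3),
$$N/p=\rho^Dk^2\ge\tfrac14\rho^{D+2n'/d}=\tfrac14\rho^{2/\gamma}.$$
Take $M=\lceil C_1(\epsilon T)^{\gamma D/(2d)}\rceil$ with $C_1\ge1$. Then
$$\tfrac12C_1(\epsilon T)^{\gamma/2}\le\rho\le(2C_1)^{d/D}(\epsilon T)^{\gamma/2}.$$
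For a sufficiently large constant $C_1$, we have $N\ge8$, $2\epsilon pT\le N/512$ and $\log(2^DN)\le N/512$. Thus $\Lambda\le N/256$.

Lemma 4 now gives an instance with a unique common index $j$ on which $\hat\jmath=j$ has probability at most $1/2$. By (16), its expected gap is at least
$$\delta/2=c_0\rho^{-2}/2\ge c(\epsilon T)^{-\gamma}.$$
Together with Step 1, this proves the theorem. ∎

### D. Proof of Corollary 3

Agents 1 and 2 are both $\epsilon_2$-private, so Theorem 3 gives the lower bound.

For the upper bound, use the batches with $\epsilon_1B\ge1$. Before the first of these ends, the trivial bound suffices. Write $\Psi_i=\Psi[Q_n;f_i^B,g_i^B]$ and
$$G(\boldsymbol u)=\sum_i\Gamma[\Psi_i]\Big(u_i,\sum_{j\ne i}u_j\Big).$$
By (11), $G$ is $C$-Lipschitz. By Lemma 1, $\min G=\min F^B$.

Agents $2,\dots,m$ broadcast $\mathrm{Table}(Q_n)$, calibrated to $\epsilon_2$. Agent 1 forms an estimate of $G$ from the decoded tables and its own exact $\Psi_1$. This estimate has sensitivity at most $2KL/B$ in agent 1's data. As in Appendix B, its expected uniform error is at most $C(\epsilon_2B)^{-\gamma}$.

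Agent 1 selects $\boldsymbol u$ from a minimal $(\epsilon_1B)^{-1}$-net of $U^m$ by the exponential mechanism with budget $\epsilon_1/2$, and broadcasts it. Each agent then draws its decision from the measure attaining (11) for its own batch means, and sends nothing further. Privacy follows as in Theorem 2. By (5) and (12),
$$\mathbb EF^B(\boldsymbol x)\le\mathbb EG(\boldsymbol u)\le\min F^B+C(\epsilon_2B)^{-\gamma}+\frac{C\log(2\epsilon_1B)}{\epsilon_1B}.$$
Lemma 2(iii) and $B>T/4$ complete the proof. ∎
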